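# Two Entropy Laws for Sequential Hypothesis Testing in Bandits: Exact Constants for the Converse and for the Modified GLR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker samples $K$ arms, each from a $d$-dimensional exponential family. He must decide, with error probability at most $\alpha$, which of several separated sets contains the parameters. Under a continuous selection assumption, Prabhu, Bhashyam, Gopalan and Sundaresan showed that the least expected cost at a given configuration is asymptotic to $L/D^*$ as $L=\log(1/\alpha)\to\infty$. Their policy stops by a modified generalised likelihood ratio (GLR). We ask how far their converse and their stopping rule can be improved at a given $\alpha\le1/4$. We fix the configuration and its optimal sampling proportions $\lambda$, allow policies tuned to the configuration, take the worst case over the hypotheses, and let $D^*\to0$. The least cost is then $(c_d+o(1))HL/D^*$ as $H\to\infty$, where
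$$H=\sum_i\lambda_i\log_+\frac1{L\lambda_i},\qquad c_d=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)},\qquad c_1=\frac1{\sqrt{2\pi e}}.$$
The constant depends on the family only through $d$. The modified GLR obeys a different law. For two hypotheses and scalar unit-variance Gaussian arms, its worst-case cost under the best prior and the best sampling rule is $(1/\pi+o(1))G/D^*$ when $1\ll L\ll G$. Here $G=(\sum_i\sqrt{\lambda_i})^2$ is the exponential of the Rényi entropy of order $1/2$.

## I. Introduction

We consider the sequential testing problem of [1]. A configuration $\eta=(\eta_1,\dots,\eta_K)$ of arm parameters lies in one of the sets $\Theta_1,\dots,\Theta_M$. A policy observes one arm at a time, pays for delay and for switching, and finally names a set. It is admissible if it errs with probability at most $\alpha$ at every configuration.

Let $V$ be the least expected cost at $\eta$ of an admissible policy. It is shown in [1] that $V\ge d_b(\alpha\|1-\alpha)/D^*$, where $d_b$ is the binary relative entropy and $D^*$ is a max-min relative entropy. Under a continuous selection assumption, policies that stop by a modified GLR approach this bound as $\alpha\to0$.

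In that limit $K$ is fixed, so two questions remain when the arms are many. By what factor can the lower bound be raised at a given $\alpha$? And how much does the stopping rule lose, even if its prior and the sampling rule are chosen as well as possible?

### A. Remarks on the model assumptions

1. *Tuned policies.* As in the problem statement of [1], the infimum defining $V$ is taken after $\eta$ is fixed. Thus $V$ is the best lower bound at $\eta$ that holds for all admissible policies. Our policies are admissible at every configuration, but their cost is controlled only at $\eta$.

2. *Small $D^*$.* When $D^*$ is large, a single visit to each arm can dominate the cost. The limit $D^*\to0$ removes this effect. For Gaussian arms, our bounds on $V$ hold at every $D^*$, with an explicit additive term in the upper bound.

3. *The hypotheses.* We assume only that no point of one set is a limit of points of the other sets. Convexity and continuous selection are not needed.

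### B. Results and methodology

*Converse.* A given amount of relative entropy can be spread thinly over many arms or concentrated on a few. The usual converse charges for one alternative at a time. We prove a sharp inequality for the information that one stopped arm supplies about rare deviations of *all* sizes. Every unit of logarithmic size must be paid for separately, and arm $i$ has about $\log_+(1/(L\lambda_i))$ relevant units. This gives the factor $c_dH$.

*Achievability.* Our policy visits the arms in turn. On each arm, its main step continues for as long as a chi-square statistic exceeds its null mean. Time inversion of Brownian motion turns both the cost and the power of this step into martingale identities. The constant obtained matches the converse.

*The modified GLR.* This statistic is large only if the noise sums of the arms are small in total, and martingale estimates limit how quickly a sampling rule can make them small. For scalar Gaussian arms, the limit is attained by sampling each arm until its noise sum enters a narrow cone.

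### C. Closely related prior works

The first-order theory goes back to Chernoff [2]; see also Garivier and Kaufmann [3].

The work closest to our first result is that of Chen, Gupta, Li, Qiao and Wang [4] on scalar Gaussian arms. They give a general policy whose overhead is polynomial in $K$. They show that every policy pays order $K/D^*$ on some instance, which depends on the policy. They also separate a zero mean vector from vectors of norm at least one with $\tilde O(K)$ randomised samples. We take from them the idea of combining such a test with a fallback policy. Our result gives the exact leading constant and a matching converse, for every $\lambda$ and every exponential family.

Finite-confidence lower bounds for best arm identification are obtained in [5]–[7] by averaging over relabellings of the arms. The gap entropy of [6], [7] belongs to that setting and is a different quantity from $H$. Our converse holds even for a policy that is told $\eta$. Adaptive detection at known sparsity is treated in [8], and adaptation to the rarity and size of a deviation is treated, up to logarithmic factors, in [9].

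The modified GLR comes from [10] and is related to universal inference [11]. Tuynman and Degenne [12] remark that a GLR threshold linear in $K$ may be unavoidable at the centre of a ball. We prove that the modified GLR incurs a delay of order at least $K/D^*$ there under every sampling rule, although its threshold does not involve $K$.

We also use classical ideas on square-root boundaries [13], [14], supersolutions for sharp Brownian inequalities [15], tests of power one [16], and randomisations between experiments [17].

### D. Our contributions

- We find the worst-case ratio of $V$ to $L/D^*$ as $D^*\to0$, with its exact leading constant, for all vector exponential families (Theorem 11).
- For Gaussian arms, we bound from below the delay of every modified GLR policy. For scalar arms and $1\ll L\ll G$, we show that its constant $1/\pi$ is exact as $D^*\to0$ (Theorem 12).

### E. Organisation of the paper

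Section II collects preliminaries. Section III describes the model and the extremal examples. Section IV gives the lower bounds. Section V gives the policies and the main results, which Section VI discusses. The proofs are in the appendices.

## II. Preliminaries: Exponential family basics

An arm has density $h(x)\exp(\eta_i^T\mathbf T(x)-\mathcal A(\eta_i))$ in a minimal representation, with $\eta_i$ in an open convex subset of $\mathbb R^d$. Different arms may have different families. *Gaussian arms* means $N(\eta_i,I_d)$.

Fix $\eta_i$, and let $\kappa$ and $\Sigma$ be the mean and covariance of $\mathbf T$ under it. For another parameter $\eta_i'$, put
$$v=\Sigma^{1/2}(\eta_i'-\eta_i),\qquad U=\Sigma^{-1/2}(\mathbf T(x)-\kappa),\qquad D(v)=D(\eta_i\|\eta_i').$$
Let $U_m$ be $m^{-1/2}$ times the sum of $U$ over $m$ observations. The likelihood ratio of $\eta_i'$ to $\eta_i$ for these observations is
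$$\exp\big(\sqrt m\,v\cdot U_m-mD(v)\big).\tag{1}$$
The function $D$ is convex, and $D(v)\sim|v|^2/2$ as $v\to0$. Choose a ball $|v|\le v_0$ inside the parameter set on which $D(v)\ge|v|^2/4$. For Gaussian arms take $v_0=\infty$. By convexity, on the whole parameter set,
$$|v|\le2\sqrt{D(v)}+4D(v)/v_0.\tag{2}$$

The next lemma is a standard form of local asymptotic normality. Appendix A includes a proof.

**Lemma 1.** *For each $m$ there are two randomised maps, not depending on $v$, one from blocks of $m$ observations to $\mathbb R^d$ and one in the reverse direction. Put $\theta=\sqrt m\,v$. The first map carries the law of a block to $N(\theta,I)$, and the second carries $N(\theta,I)$ to the law of a block, each up to an error in total variation. The errors are zero at $\theta=0$ and tend to zero as $m\to\infty$, uniformly for bounded $\theta$.*

Let $\xi\sim N(0,I_d)$, $\chi=|\xi|^2$ and $\omega_d=E|\xi|$. Then $\omega_d^2\ge2d/\pi$, with equality for $d=1$. The density $\rho$ of $\chi$ satisfies $(2y\rho)'=(d-y)\rho$. Hence
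$$E(\chi-d)_+=E(d-\chi)_+=2d\rho(d)=2c_d.\tag{3}$$
The letter $C$ denotes constants that depend only on $d$.

## III. Problem Model, Specific Examples, and Preview of the Main Results

### A. Problem model

A *problem* is a finite family of at least two nonempty sets $\Theta_1,\dots,\Theta_M$ of configurations. Write $\Theta_{-l}=\bigcup_{j\ne l}\Theta_j$. We require the sets to be *separated*: each $\Theta_l$ is disjoint from the closure of $\Theta_{-l}$. Disjoint open sets are separated.

A policy chooses arms $a_1,a_2,\dots$, a stopping time $\tau$ and a decision $\delta$, possibly with randomisation. It belongs to $\Pi(\alpha)$ if $P_{\eta'}(\delta\neq l)\le\alpha$ for all $l$ and all $\eta'\in\Theta_l$. Failure to stop counts as an error. Throughout, $\alpha\le1/4$ and $L=\log(1/\alpha)$. (In [1], the letter $L$ denotes $1/\alpha$.)

Label the hypotheses so that $\eta\in\Theta_1$, and define
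$$D^*=\max_{\lambda}\ \inf_{\eta'\in\Theta_{-1}}\sum_i\lambda_iD(\eta_i\|\eta_i'),$$
the maximum being over probability vectors. A maximiser is an *optimal allocation*. The quantities $H$ and $G$ are defined from $\lambda$ as in the abstract.

Given priors $\nu_l$ on $\Theta_l$, the modified GLR is
$$Z_l(n)=\log\frac{\int f(x^n\mid a^n,\eta')\,\nu_l(d\eta')}{\sup_{\eta'\in\Theta_{-l}}f(x^n\mid a^n,\eta')}.$$
A *modified GLR policy* stops as soon as some $Z_l(n)\ge\log((M-1)/\alpha)$, and declares that $l$. Its priors and its sampling rule are arbitrary.

### B. Examples

Let $\lambda$ have positive entries, and put $Q(\eta')=\sum_i\lambda_iD(\eta_i\|\eta_i')$. Let $r>0$ be small enough that $\{Q\le2r\}$ is compact. For Gaussian arms, every $r>0$ is allowed.

- *The ellipsoid problem* has $\Theta_1=\{Q<r\}$ and $\Theta_2=\{r<Q<2r\}$. With two scalar Gaussian arms, $\eta=0$, uniform $\lambda$ and $r=1/4$, it is the disc and annulus example of [1, Sec. V-A].
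- *The $J$-layer problem* has the same $\Theta_1$. The other hypotheses are the layers $\{1+(j-1)/J<Q/r<1+j/J\}$, $1\le j\le J$.

In both problems, $D^*=r$ and $\lambda$ is the unique optimal allocation. Indeed, $\lambda$ achieves $r$. Any other allocation $\lambda'$ has $\lambda_i'<\lambda_i$ for some $i$, and moving only arm $i$ shows that it achieves at most $r\lambda_i'/\lambda_i$.

### C. Costs

A switch from $a$ to $a'$ costs $g(a,a')\in[0,g_{\max}]$, with $g(a,a)=0$. The least expected total cost is
$$V=\inf_{\Pi(\alpha)}E_\eta\Big[\tau+\sum_{n<\tau}g(a_n,a_{n+1})\Big].$$
Let $V_{\rm GLR}$ be the same infimum over admissible modified GLR policies.

### D. Problem statement and a preview of the main results

Fix the arms, $\eta$, $g$, $\alpha$ and $\lambda$. Let $\mathcal V(r)$ be the supremum of $V$ over all problems in which $D^*=r$ and $\lambda$ is an optimal allocation. Let $\mathcal V_{\rm GLR}(r)$ be the supremum of $V_{\rm GLR}$ over such problems with $M=2$.

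We will show that, as $r\to0$, the quantity $r\mathcal V(r)$ is $c_dHL$ to leading order for large $H$. For scalar Gaussian arms and $1\ll L\ll G$, the quantity $r\mathcal V_{\rm GLR}(r)$ is $G/\pi$ to leading order.

## IV. The Converse (Lower bounds on delay)

For $s>0$, let $\Lambda_s(x,t)$ be the average of $\exp(\sqrt s\,e\cdot x-st/2)$ over unit vectors $e\in\mathbb R^d$. Let $W$ be a standard Brownian motion in $\mathbb R^d$ with respect to some filtration. For a stopping time $\sigma$ of finite mean, put
$$I_\sigma(s,p)=E\big[-\log\big(1-p+p\Lambda_s(W_\sigma,\sigma)\big)\big]\ge0.$$
This is the information in the stopped path against a drift of squared length $s$ that is present with probability $p$.

**Lemma 2.** *For $0<p\le1/2$,*
$$\int_0^\infty\frac{I_\sigma(s,p)}{p\,s/2}\,\frac{ds}{s}\le\Big(\frac1{c_d}+Cp\Big)E\sigma.$$

*Proof:* See Appendix B. ∎

The usual change of measure bounds the ratio $I_\sigma(s,p)/(ps/2)$ by $E\sigma$ for each $s$. Lemma 2 bounds its integral over all scales.

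**Proposition 3.** *Let $\lambda$ have positive entries. Then*
$$\liminf_{r\to0}\ r\mathcal V(r)\ge\big(c_dH-C\log(2+H)\big)L.$$
*For the ellipsoid problem, the same bound holds for $rV$ with $d_b(\alpha\|1-\alpha)$ in place of the last factor $L$. For Gaussian arms, both bounds hold at every $r>0$.*

*Proof:* See Appendix C. ∎

**Proposition 4.** *Consider the ellipsoid problem with Gaussian arms and any $r>0$. Every admissible modified GLR policy satisfies*
$$E_\eta\tau\ge\max\{10^{-5},\,1-13L^{-1/4}\}\,\frac{\omega_d^2\,G}{2D^*}.$$

*Proof:* See Appendix E. ∎

## V. A Single-Pass Test with a Square-Root Boundary

We first construct tests of a single arm. Such a test should stop quickly under $\eta_i$, and should have a good chance of never stopping under $\eta_i'$. Write $D=D(\eta_i\|\eta_i')$.

### A. A batch test

**Lemma 5.** *For every real $n>0$ there is a stopping rule $\sigma$ with $E_{\eta_i}\sigma\le Cn+B_0$ and $P_{\eta_i'}(\sigma<\infty)\le e^{-nD}$ whenever $nD\ge1$. The constant $B_0$ depends only on the family and $\eta_i$. For a Gaussian arm, $B_0=4$.*

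*Proof:* See Appendix A. ∎

### B. The probe

Let $W$ be a Brownian motion with drift $\theta$, and put $Y_t=|W_t|^2-d\,t$. The *probe* with parameters $b,T\ge1$ observes $W$ up to time 1 and then continues with probability $\min\{1,(Y_1)_+/b\}$. If it continues, it runs until $Y$ hits zero or time $T$ is reached. In the latter case it raises an *alarm*.

**Lemma 6.** *If $\theta=0$, the probe continues and is still running at time $t\in[1,T]$ with probability at most $2c_d/(bt)$. For every $\theta$,*
$$P_\theta(\text{alarm})\ge\frac{|\theta|^2}{b}\Big(1-\frac{|\theta|^2+4+4\sqrt d}{4b}\Big).$$

Combining the probe with batch tests gives the *arm test*.

**Lemma 7.** *Let $0<\beta\le\varepsilon\le1/12$ and $n>0$. There is a stopping rule $\sigma$ such that*
$$P_{\eta_i'}(\sigma<\infty)\le e^{-(1-4\varepsilon)nD}\ \text{ whenever }nD\ge\beta,\qquad E_{\eta_i}\sigma\le n\Big(c_d\log\frac1\beta+\frac C\varepsilon\Big)+B_1.$$
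*The constant $B_1$ does not depend on $n$. For a Gaussian arm, $B_1=9$.*

Both lemmas are proved in Appendix D.

### C. A fallback

Let each $\nu_l$ have an atom at every point of a countable dense subset of $\Theta_l$.

**Lemma 8.** *Fix $\eta^\circ\in\Theta_l$ and $z>0$.*

*(a) Under any sampling rule, $P_{\eta^\circ}(Z_j(n)\ge z\text{ for some }n\text{ and some }j\ne l)\le(M-1)e^{-z}$.*

*(b) If $Z_l$ is computed from the first $n$ observations of every arm, then $P_{\eta^\circ}(Z_l<z)$ is summable in $n$.*

Part (a) is the admissibility argument of [1]; see Appendix A. By the lemma, the modified GLR with round-robin sampling is admissible at any chosen level and has finite expected cost.

### D. Policy

Let $\lambda$ be an optimal allocation and $r=D^*$. Set
$$\varepsilon=\frac1{12\sqrt{1+H}},\qquad n_i=\frac{\lambda_iL}{(1-6\varepsilon)r},\qquad\beta_i=\varepsilon\min\{1,L\lambda_i\},\qquad\alpha_0=\alpha^{(1-5\varepsilon)/(1-6\varepsilon)}<\alpha.$$

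**Single-pass policy**, with a large cut-off $\bar n$:

1. Visit the arms with $\lambda_i>0$ in order. On arm $i$, run the arm test with parameters $(n_i,\varepsilon,\beta_i)$.
2. If all these tests stop within $\bar n$ observations in total, declare $\delta=1$.
3. Otherwise discard the data and run the fallback at level $\alpha-\alpha_0$.

**Proposition 9.** *The single-pass policy is admissible. For every problem and every optimal allocation,*
$$V\le\big(c_dH+C\sqrt{1+H}\big)\frac L{D^*}+B,$$
*where $B$ depends only on the arms, $\eta,\lambda,\alpha$ and $g$. For Gaussian arms, $B=K(9+g_{\max})$.*

*Proof:* See Appendix D. ∎

### E. The best sampling rule for the modified GLR

**Proposition 10.** *For scalar Gaussian arms, $\lambda$ with positive entries, and $G\ge10^5L$,*
$$\limsup_{r\to0}\ r\mathcal V_{\rm GLR}(r)\le\big(1+C(L/G)^{1/4}\big)\frac G\pi.$$

*Proof:* See Appendix F. ∎

### F. Main results

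**Theorem 11.** *Let the arms follow any $d$-dimensional exponential families as in Section II. Let $\alpha\le1/4$, and let $\lambda$ have positive entries. Then*
$$c_dH-C\log(2+H)\le\liminf_{r\to0}\frac{r\mathcal V(r)}L\le\limsup_{r\to0}\frac{r\mathcal V(r)}L\le c_dH+C\sqrt{1+H},$$
*where $C$ depends only on $d$.*

*Proof:* Combine Propositions 3 and 9, noting that $B$ depends neither on $r$ nor on the hypotheses. ∎

**Theorem 12.** *Let the arms be scalar Gaussian. Let $\alpha\le1/4$, let $\lambda$ have positive entries, and let $G\ge10^5L$. Then*
$$1-13L^{-1/4}\le\liminf_{r\to0}\frac{r\mathcal V_{\rm GLR}(r)}{G/\pi}\le\limsup_{r\to0}\frac{r\mathcal V_{\rm GLR}(r)}{G/\pi}\le1+C(L/G)^{1/4}.$$

*Proof:* Combine Propositions 4 and 10, using $\omega_1^2=2/\pi$. ∎

## VI. Discussion

For $K\ge eL$, the largest value of $H$ is $\log(K/L)$, attained at uniform $\lambda$. So, for small $D^*$ and $K/L\to\infty$, the bound $L/D^*$ can be raised by the factor $(c_d+o(1))\log(K/L)$ on some problems, and by no larger factor on any problem. This is consistent with [1], since $H=0$ once $L\ge1/\min_i\lambda_i$.

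Jensen's inequality gives $H\le2\log(1+\sqrt{G/L})$. The factor of order $G/L$ paid by the modified GLR is therefore at least exponential in $H$, for large $H$. For the Gaussian ball with $K\ge eL$ and small $D^*$, the optimal cost is $O(L\log(K/L)/D^*)$, while every modified GLR policy needs $\Omega(K/D^*)$. No change of prior, forced exploration or tracking rule removes this gap.

We have not determined the second-order term in Theorem 11, nor the exact counterpart of Theorem 12 for $d\ge2$.

## Appendix A: Proofs of Lemmas 1, 5 and 8

*Lemma 1.* By the central limit theorem and the Skorokhod representation, a block under $\eta_i$ can be coupled with $\xi\sim N(0,I)$ so that $U_m-\xi\to0$ in probability. Take the two conditional laws of this coupling as the maps. They are exact at $\theta=0$. By (1), each error is at most
$$E\big|e^{\theta\cdot U_m-mD(\theta/\sqrt m)}-e^{\theta\cdot\xi-|\theta|^2/2}\big|.$$
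Along any bounded sequence $\theta_m$, the difference tends to zero in probability. Both terms are nonnegative with mean one, and the second is bounded in $L^2$. The displayed mean is twice the mean of the positive part of the second term minus the first, so it tends to zero. ∎

*Lemma 5.* Put $z=\sqrt{2d}$ and $m_1=\lceil\max\{64z^2n,(16z/v_0)^2\}\rceil$. Draw fresh batches of sizes $m_1,2m_1,3m_1,\dots$. Stop after the first batch for which $|U_m|\le z$, where $m$ is its size.

Under $\eta_i$, each batch succeeds with probability at least $1/2$, by Markov's inequality. So $E\sigma\le4m_1$. If $nD\ge1$, then (2) gives $z\sqrt m|v|\le mD/2$ for all $m\ge m_1$. By (1), batch $j$ then succeeds under $\eta_i'$ with probability at most $e^{-jm_1D/2}\le e^{-64jnD}$. The sum over $j$ is at most $e^{-nD}$. ∎

*Lemma 8.* For $j\ne l$, $e^{Z_j}$ is at most the likelihood ratio of the mixture $\nu_j$ to $\eta^\circ$. Ville's inequality and a union bound give (a).

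For (b), standardise every arm at $\eta^\circ$, and write $D_i=D(\eta_i^\circ\|\eta_i')$. By separation and (2), there is $\zeta>0$ with $\sum_iD_i\ge3\zeta$ on $\Theta_{-l}$, and $\sum_i|v_i|/\sum_iD_i$ is bounded on that set. Choose an atom of $\nu_l$, of mass $w$, at which $\sum_iD_i\le\zeta$.

Suppose the sample mean of $U$ on every arm has norm below a sufficiently small constant. By (1), the log-likelihood ratio to $\eta^\circ$ is then at most $-2.5n\zeta$ on $\Theta_{-l}$, and at least $-1.5n\zeta$ at the atom. So $Z_l\ge n\zeta+\log w$. The supposition fails with probability exponentially small in $n$. ∎

## Appendix B: Proof of Lemma 2

### A. An occupation inequality

**Lemma 13.** *Let $R\ge0$ be continuous and nondecreasing on $[0,\infty)$. Suppose $c=E[R(\chi)(\chi-d)_+]/(2c_d)$ is finite. Then, for every stopping time $\sigma$,*
$$E\int_0^\sigma R(|W_t|^2/t)\,dt\le c\,E\sigma.$$

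*Proof:* For $y\ge d$, put $F(y)=\int_d^y(c-R(x))(x-d)\rho(x)\,dx$. By (3), $F(\infty)=0$. Since $c-R$ is nonincreasing, $F\ge0$. Also, $F$ is bounded and is $O((y-d)^2)$ near $d$. Define $u=0$ on $[0,d]$ and
$$u(y)=(y-d)\int_d^y\frac{F(x)}{2x\rho(x)(x-d)^2}\,dx,\qquad y>d.$$
Using $(2y\rho)'=(d-y)\rho$, we obtain for $y>d$
$$2yu''+(d-y)u'+u=\frac{F'(y)}{(y-d)\rho(y)}=c-R(y).$$
For $y<d$ the left side is $0$, which is at most $c-R(y)$ because $R(d)\le c$. The function $u$ is nonnegative and has a locally Lipschitz derivative. By Fubini's theorem, $Eu(\chi)=\int_d^\infty F(x)(x-d)^{-2}dx<\infty$.

Let $y_t=|W_t|^2/t$. By Itô's formula, the drift of $t\,u(y_t)$ is $2y_tu''+(d-y_t)u'+u\le c-R(y_t)$. Start at a time $t_0>0$, localise, and use $u\ge0$ and monotone convergence. This gives
$$E\int_{t_0}^{\sigma\vee t_0}R(y_t)\,dt\le t_0Eu(\chi)+cE\sigma.$$
Let $t_0\to0$. ∎

### B. Integration over scales

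Put $\Phi=-\log(1-p+p\Lambda_1)$. Its spatial derivatives are, up to sign, cumulants of a probability measure on the unit ball. They are therefore bounded. Since $(\partial_t+\frac12\Delta)\Lambda_1=0$,
$$(\partial_t+\tfrac12\Delta)\Phi=\tfrac12|\nabla\Phi|^2.\tag{4}$$
As $\Lambda_s(x,t)=\Lambda_1(\sqrt s\,x,st)$, Itô's formula gives
$$I_\sigma(s,p)=\frac s2\,E\int_0^\sigma|\nabla\Phi|^2(\sqrt s\,W_t,st)\,dt.$$
By Tonelli's theorem and the substitution $s\mapsto s/t$, the left side of Lemma 2 equals $E\int_0^\sigma R(|W_t|^2/t)\,dt$, where
$$R(|z|^2)=\frac1p\int_0^\infty|\nabla\Phi|^2(\sqrt s\,z,s)\,\frac{ds}s.$$
The function $-\Phi$ is convex and radial in $x$, so $R$ is nondecreasing. The bound $|\nabla\Phi(x,t)|\le2p|x|e^{|x|-t/2}$ shows that $R$ is finite and continuous, and that $R(d)\le Cp$.

Gaussian integration by parts gives $E[f(W_s)(|W_s|^2-d\,s)]/s^2=E\Delta f(W_s)$. Use this, and then apply $\Delta$ to (4):
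$$E[R(\chi)(\chi-d)]=\frac1p\int_0^\infty E\,\Delta|\nabla\Phi|^2(W_s,s)\,ds=\frac2p\Big[E\Delta\Phi(W_s,s)\Big]_{s=0}^{s=\infty}.$$
Fubini's theorem applies because the negative part of the left side is at most $2c_dR(d)$. We have $\Delta\Phi(0,0)=-p$. Also $|\Delta\Phi|\le\min\{1,\Lambda_1\}$, and $\Lambda_1(W_s,s)\to0$ almost surely. Hence $E[R(\chi)(\chi-d)]=2$.

By (3), the constant of Lemma 13 is
$$c=\frac{2+E[R(\chi)(d-\chi)_+]}{2c_d}\le\frac1{c_d}+R(d)\le\frac1{c_d}+Cp.\qquad∎$$

## Appendix C: Proof of Proposition 3

Put $\gamma=1/(4+H)$ and $H_-=c_dH-C\log(2+H)$, with $C$ sufficiently large. We may assume $H_->0$.

### A. Brownian arms

Consider $K$ independent Brownian motions $W_i$ with drifts $\theta_i$. Each pull reveals a further stretch, of fixed length, of one path. Take any randomised procedure with a bounded number of pulls, and let $t_i$ be the total length revealed on path $i$. Define
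$$q(\theta)=\tfrac12\sum_i\lambda_i|\theta_i|^2,\qquad\mathcal S=\{\theta:|q(\theta)-1-\gamma|\le\gamma/2\}.$$
Let $A$ be an event determined by the history of the procedure. Suppose that $P_0(A)\ge b_0$, that $P_\theta(A)\le b_1$ on $\mathcal S$, and that $b_1+\gamma\alpha\le b_0$. We claim that
$$\sum_iE_0t_i\ge H_-\,d_b(b_0\,\|\,b_1+\gamma\alpha).\tag{5}$$

Set
$$h_i=\log_+\frac1{L\lambda_i},\qquad\ell_i=\Big(h_i-\log(1+h_i)-\log\frac{40}{\gamma^4}\Big)_+,\qquad H'=\sum_i\lambda_i\ell_i,\qquad a=\frac{\gamma^3}{30L}.$$
Jensen's inequality gives $H'\ge H-\log(1+H)-\log(40/\gamma^4)$. Since $H_->0$ and $C$ is large, $H'\ge1$.

For each $u\in[0,1]$, define a product prior on $\theta$. If $\ell_i=0$, set $\theta_i=0$. Otherwise put
$$s_i(u)=\frac{2a}{\lambda_i}e^{-u\ell_i},\qquad p_i(u)=\frac{2(1+\gamma)\ell_i}{H's_i(u)}.$$
With probability $p_i(u)$, draw $\theta_i$ uniformly from the sphere $|\theta_i|^2=s_i(u)$, and otherwise set $\theta_i=0$. When $\ell_i>0$ we have $\ell_ie^{\ell_i}\le\gamma^4/(40L\lambda_i)$, so $p_i(u)\le\gamma$.

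Under this prior, $q(\theta)$ is a sum of independent terms in $[0,a]$, with total mean $1+\gamma$. The Chernoff bound gives
$$P(\theta\notin\mathcal S)\le2e^{-\gamma^2/(15a)}=2e^{-2L/\gamma}\le\gamma\alpha.$$
So $A$ has probability at most $b_1+\gamma\alpha$ under the mixture.

The likelihood ratio of the mixture to $P_0$ is a product over the arms. Each $t_i$ is a stopping time for the filtration of $W_i$, enlarged at time zero by the other paths and the private randomness. By data processing, with sums over the arms having $\ell_i>0$,
$$d_b(b_0\|b_1+\gamma\alpha)\le\sum_iI_{t_i}(s_i(u),p_i(u))\le\sum_i\frac{p_i(u)}\gamma I_{t_i}(s_i(u),\gamma).$$
The second step holds because $I_{t_i}(s,\cdot)$ is convex and vanishes at zero.

Now integrate over $u$, using $|du|=ds_i/(\ell_is_i)$. By Lemma 2,
$$d_b(b_0\|b_1+\gamma\alpha)\le\frac{1+\gamma}{H'}\Big(\frac1{c_d}+C\gamma\Big)\sum_iE_0t_i.$$
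Since $\gamma H'\le1$, this proves (5).

### B. Thin layers prevent early stopping

Fix $r$, an integer $\bar n$, and $\zeta>0$. We claim that, for large $J$, every admissible policy for the $J$-layer problem satisfies
$$P_{\eta'}(\tau\le\bar n)\le\alpha+\zeta\quad\text{whenever }r\le Q(\eta')\le3r/2.\tag{6}$$
Fix an integer $k$. By convexity, $Q(\eta+s(\eta'-\eta))\ge sQ(\eta')$ for $s\ge1$. So for large $J$, the segment $1\le s\le1+(k+1)/J$ meets at least $k$ layers.

Along this segment, the law of the first $\bar n$ observations of all arms changes by $o(1)$ in total variation as $J\to\infty$. By compactness, this is uniform in $\eta'$. Hence $P_{\eta'}(\tau\le\bar n,\ \delta\ne j)\le\alpha+o(1)$ for $k$ distinct labels $j$. Adding these inequalities gives $(k-1)P_{\eta'}(\tau\le\bar n)\le k(\alpha+o(1))$. Taking $k$ and then $J$ large proves (6).

### C. Transfer to the exponential families

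Fix small $\zeta,h>0$. Let $\bar n=\lceil H_-L/(\zeta r)\rceil$, and choose $J$ as in (6). Consider an admissible policy. We may assume $rE_\eta\tau\le H_-L$, so $A=\{\tau\le\bar n\}$ has $P_\eta(A)\ge1-\zeta$.

To $\theta\in\mathcal S$, associate the configuration $\eta'$ with standardised coordinates $v_i=\sqrt r\,\theta_i$. As $r\to0$, $Q(\eta')/r\to q(\theta)$ uniformly on $\mathcal S$. So (6) applies to $\eta'$ when $r$ is small.

Simulate the policy on Brownian arms up to time $\tau\wedge\bar n$, as follows. Put $m=\lfloor h/r\rfloor$. Whenever arm $i$ has no unused observation and one is needed, reveal a stretch of length $mr$ of $W_i$. Its normalised increment has law $N(\sqrt m\,v_i,I)$. Convert it into a block by Lemma 1.

At $\theta=0$ the simulation is exact, and the total length revealed is at most $r\tau+Kh$. The number of blocks is at most $K+\bar n/m$, which stays bounded as $r\to0$. So the total variation error on $\mathcal S$ is at most $\zeta$ for small $r$. By (5),
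$$rE_\eta\tau+Kh\ge H_-\,d_b\big(1-\zeta\,\|\,(1+\gamma)\alpha+2\zeta\big).$$
Let $r\to0$, and then $\zeta,h\to0$. The right side tends to $H_-(L-\log(1+\gamma))\ge(1-\gamma)H_-L$. Since $\gamma H\le1$, the factor $1-\gamma$ is absorbed into $C$.

For the ellipsoid problem, use $A=\{\tau\le\bar n,\ \delta=1\}$, with admissibility in place of (6). The limiting divergence is
$$d_b(1-\alpha\|(1+\gamma)\alpha)\ge d_b(\alpha\|1-\alpha)-\gamma\ge(1-2\gamma)\,d_b(\alpha\|1-\alpha).$$

For Gaussian arms, $Q=rq$, and one observation is exactly a stretch of length $r$. The argument then works at every $r$, without the term $Kh$. ∎

## Appendix D: Achievability

### A. Proof of Lemma 6

Let $\theta=0$. The probability in question is at most $E[Y_1;\ Y>0\text{ on }[1,t]]/b$. The process $s\mapsto(s/\sqrt t)W_{t/s}$ is again a standard Brownian motion, and its $Y$-process is $(s^2/t)Y_{t/s}$. This identity, optional stopping and (3) give
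$$E[Y_1;\ Y>0\text{ on }[1,t]]=\frac1tE[Y_t;\ Y>0\text{ on }[1,t]]=\frac1tE(Y_1)_+=\frac{2c_d}t.$$

Now let $\theta\neq0$. The process $X_s=sW_{1/s}$ is a driftless Brownian motion started at $\theta$. So $\tilde Y_s=|X_s|^2-d\,s=s^2Y_{1/s}$ is a martingale started at $|\theta|^2$. Let $\sigma_0$ be its first zero, and put
$$Y^*=\tilde Y_{1\wedge\sigma_0}=Y_1\mathbf 1\{Y>0\text{ on }[1,\infty)\}.$$
Then $EY^*=|\theta|^2$.

The quadratic variation of $\tilde Y$ grows at rate $4(\tilde Y_s+d\,s)$, so it is at least $2d\,s^2$ at any time $s\le\sigma_0$. By a time change and the reflection principle, $P(\sigma_0>s)\le|\theta|^2/(s\sqrt d)$. Therefore
$$E(Y^*)^2=|\theta|^4+4|\theta|^2+4d\int_0^1sP(\sigma_0>s)\,ds\le|\theta|^2\big(|\theta|^2+4+4\sqrt d\big).$$
Finally, $P_\theta(\text{alarm})\ge E\min\{1,Y^*/b\}$, and $\min\{1,x\}\ge x-x^2/4$. ∎

### B. Proof of Lemma 7

Put $b=4\sqrt d/\varepsilon$ and $T=1/\beta$. Run the following stages on fresh data, and stop when every stage entered has ended.

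1. Run the batch test with parameter $n/\varepsilon$.
2. Run the probe, with one unit of time corresponding to $m$ observations.
3. If the probe raises an alarm, run the batch test with parameter $n/(\varepsilon\beta)$.

For a Gaussian arm, take $m=nb/2$. Interpolate the centred partial sums by independent Brownian bridges, and rescale. This gives a Brownian motion with drift $\theta=\sqrt m\,v$, and $|\theta|^2=bnD$.

For a general arm, take $m=\lceil nb/2\rceil$. Convert each block into a unit-time increment by Lemma 1, and interpolate by bridges. By (2) and Lemma 1, there is $n_0$ such that, for $n\ge n_0$ and $nD\le\varepsilon$,
$$(1-\varepsilon)bnD\le|\theta|^2\le2b\varepsilon,$$
and the total variation error over $\lceil T\rceil$ blocks is at most $\varepsilon\beta$. For $n<n_0$, use the rule for $n_0$ and include its cost in $B_1$.

*Error.* If $nD\ge\varepsilon$, stage 1 alone gives the required bound. Let $\beta\le nD\le\varepsilon$. By Lemma 6, the probe raises an alarm with probability at least $(1-\varepsilon)^2nD-\varepsilon\beta\ge(1-3\varepsilon)nD$. Stage 3 then ends with probability at most $e^{-1/\varepsilon}\le\varepsilon$. Hence
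$$P_{\eta_i'}(\sigma<\infty)\le1-(1-4\varepsilon)nD\le e^{-(1-4\varepsilon)nD}.$$

*Cost.* Under $\eta_i$, the simulated path is exactly a standard Brownian motion. Stage 1 costs at most $Cn/\varepsilon+B_0$.

By Lemma 6, the probe has mean duration at most $1+(2c_d/b)\log T$. So stage 2 costs at most $nc_d\log(1/\beta)+nb$, plus a rounding term that does not depend on $n$. For a Gaussian arm that term is 1.

Stage 3 is entered with probability at most $2c_d\beta/b\le\varepsilon\beta$, so it costs at most $Cn+B_0$. ∎

### C. Proof of Proposition 9

Let $\eta'\in\Theta_{-1}$ and $D_i=D(\eta_i\|\eta_i')$, so that $\sum_i\lambda_iD_i\ge r$. If $D_i\ge\varepsilon r$, then $n_iD_i\ge\beta_i$ and Lemma 7 applies. So the test of arm $i$ stops with probability at most $\exp(-(1-4\varepsilon)n_i(D_i-\varepsilon r))$. This bound is trivially true when $D_i<\varepsilon r$.

The tests are independent, so all of them stop with probability at most
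$$\exp\Big(-\frac{(1-4\varepsilon)(1-\varepsilon)}{1-6\varepsilon}L\Big)\le\alpha_0.$$
The fallback adds at most $\alpha-\alpha_0$. At configurations in $\Theta_1$, only the fallback can err. So the policy is admissible.

Under $\eta$, the fallback has finite expected cost and is entered with probability tending to zero as $\bar n\to\infty$. The single pass makes fewer than $K$ switches. Since $\log(1/\beta_i)=\log(1/\varepsilon)+\log_+(1/(L\lambda_i))$, Lemma 7 gives
$$V\le\frac{L}{(1-6\varepsilon)r}\Big(c_dH+\frac C\varepsilon\Big)+B,$$
where $B$ is $Kg_{\max}$ plus the sum of the constants $B_1$. Substituting the value of $\varepsilon$ completes the proof. ∎

## Appendix E: Proof of Proposition 4

Translate so that $\eta=0$, and put $T_0=\omega_d^2G/(2r)$. Let $\gamma>0$, $0<x\le1-5\gamma$ and $T=xT_0$. We show that
$$P_0(\tau\le T)\le\alpha+\sqrt\alpha+\frac{6x}{\gamma^3L}.\tag{7}$$

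*What stopping requires.* Let $N_i$ and $S_i$ be the number and the sum of the observations of arm $i$ at time $\tau$. By Ville's inequality, the likelihood ratio of the mixture $\nu_1$ to $\eta$ stays below $e^{L/2}$, except with probability $\sqrt\alpha$. Also, $\delta=1$ except with probability $\alpha$. Outside these two events, $Z_1(\tau)\ge L$ and continuity give
$$\sum_i\big(\theta_i\cdot S_i-N_i|\theta_i|^2/2\big)\le-L/2\quad\text{whenever }Q(\theta)=r.\tag{8}$$

Let $\mu=\min_iN_i/\lambda_i$, attained at arm $j$. Note that $\mu\le\tau$. In (8), take $\theta$ supported on arm $j$ and pointing along $S_j$. This gives $\mu r\ge L/2$.

Next let $t=\sqrt{2\mu r/\tau}\le\sqrt{2r}$, and point every $\theta_i$ along $S_i$. Give $\theta_i$ length $t$ for $i\ne j$. Give $\theta_j$ the length, at least $t$, that makes $Q(\theta)=r$. Since $N_j|\theta_j|^2/2\le\mu r$, (8) gives $t\sum_i|S_i|\le t^2\tau/2+\mu r$. That is,
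$$\sum_i|S_i|\le\sqrt{2\mu r\tau}.\tag{9}$$

*What sampling can achieve.* Consider the values $\mu_k=(1+\gamma)^kL/(2r)$, $k\ge0$, that do not exceed $T$. There are at most $4rT/(\gamma L)=2x\omega_d^2G/(\gamma L)$ of them. Let $S_{ik}$ be the sum of the first $n_{ik}=\lceil\lambda_i\mu_k\rceil$ terms of the observation sequence of arm $i$. Put $A_k=\sum_i|S_{ik}|$.

We have $EA_k\ge\omega_d\max\{\sqrt{\mu_kG},K\}$. The Gaussian Poincaré inequality gives $\operatorname{Var}A_k\le\mu_k+K$. Since $G\le K$, Chebyshev's inequality yields
$$P\big(A_k<(1-\gamma)\omega_d\sqrt{\mu_kG}\big)\le\frac2{\gamma^2\omega_d^2G}.$$
These probabilities sum to at most $4x/(\gamma^3L)$.

Project each observation of arm $i$ after its $n_{ik}$-th onto $S_{ik}/|S_{ik}|$. Let $M_k$ be the sum of these projections, over all arms, up to time $\tau\wedge T$. It is a stopped martingale with $EM_k^2\le T$. So
$$P\big(M_k<-\gamma\omega_d\sqrt{\mu_kG}\big)\le\frac{x(1+\gamma)^{-k}}{\gamma^2L}.$$
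These probabilities sum to at most $2x/(\gamma^3L)$.

Suppose that $\tau\le T$ and none of the exceptional events occurs. Choose $k$ with $\mu_k\le\mu<(1+\gamma)\mu_k$. Then $N_i\ge n_{ik}$ for all $i$, and so
$$\sum_i|S_i|\ge A_k+M_k\ge(1-2\gamma)\omega_d\sqrt{\mu_kG}.$$
With (9), this gives $\tau\ge(1-2\gamma)^2T_0/(1+\gamma)>(1-5\gamma)T_0\ge T$. This contradiction proves (7).

Taking $\gamma=1/6$ and $x=10^{-4}$ gives $E\tau\ge10^{-5}T_0$. If $13L^{-1/4}<1$, take $\gamma=L^{-1/4}$ and $x=1-5\gamma$. Then $\alpha+\sqrt\alpha\le2\gamma$, and $E\tau\ge(1-5\gamma)(1-8\gamma)T_0\ge(1-13\gamma)T_0$. ∎

## Appendix F: Proof of Proposition 10

Translate so that $\eta=0$. Use priors as in Lemma 8, with $\nu_1(\{0\})\ge1/2$. Let $N_i$ and $S_i$ be the current count and sum of arm $i$. On $\Theta_2$ we have $\sum_i\lambda_i\theta_i^2/2\ge r$. Completing squares shows that, whenever $\mu'\ge0$ and $N_i>\mu'\lambda_i$ for all $i$,
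$$Z_1\ge-\log2+\mu'r-\sum_i\frac{S_i^2}{2(N_i-\mu'\lambda_i)}.\tag{10}$$

*Sampling rule.* Put
$$\gamma=(2L/G)^{1/4}\le\tfrac1{12},\qquad y=\gamma G,\qquad\mu=\frac yr,\qquad\varepsilon=\frac{2(1-6\gamma)y}{\omega_1\sqrt{\mu G}}.$$
Interpolate the partial sums of arm $i$ by independent bridges, to obtain a Brownian motion $W_i$. For $k\ge1$, define
$$\sigma_{ik}=\inf\{t\ge k\mu\lambda_i:\ |W_i(t)|\le\varepsilon(t-k\mu\lambda_i)\}.$$
These times are nondecreasing in $k$. In phase $k$, visit the arms in order and bring $N_i$ up to $\lceil\sigma_{ik}\rceil$.

*Length of the phases.* Given $|W_i(k\mu\lambda_i)|=w$, the time $\sigma=\sigma_{ik}-k\mu\lambda_i$ is the passage time from $w$ to $0$ of a Brownian motion with drift $-\varepsilon$. It has mean $w/\varepsilon$ and variance $w/\varepsilon^3$, and
$$Ee^{\gamma\varepsilon^2\sigma/2}=e^{w\varepsilon(1-\sqrt{1-\gamma})}\le e^{w\varepsilon\gamma(1+\gamma)/2}.$$
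Put $X_k=\sum_i(\sigma_{ik}-k\mu\lambda_i)$. Then
$$EX_k=\frac{\omega_1\sqrt{k\mu G}}\varepsilon=\frac{\sqrt k\,G}{\pi(1-6\gamma)r},\qquad\operatorname{Var}X_k\le\frac{EX_k+k\mu}{\varepsilon^2}\le2(EX_k)^2.\tag{11}$$
Apply Gaussian concentration to $\sum_i|W_i(k\mu\lambda_i)|$, and use $\varepsilon^2\mu/2\le\pi y^2/G\le y$. This gives
$$Ee^{\gamma\varepsilon^2X_k/2}\le\exp\Big(\gamma(1+\gamma)(1-6\gamma)\sqrt k\,y+\tfrac12\gamma^2\varepsilon^2k\mu\Big)\le e^{\gamma(1-4\gamma)ky}.$$
Hence $P(\varepsilon^2X_k/2>(1-3\gamma)ky)\le e^{-\gamma^2ky}$.

*Stopping.* The increment $o_{ik}=W_i(\lceil\sigma_{ik}\rceil)-W_i(\sigma_{ik})$ is conditionally centred Gaussian with variance at most one. At the end of phase $k$, use (10) with $\mu'=(1-\gamma)k\mu$. By the Cauchy–Schwarz inequality,
$$Z_1\ge-\log2+(1-\gamma)ky-\frac{\varepsilon^2X_k}2-\sum_i\frac{o_{ik}^2}{2\gamma k\mu\lambda_i}.$$
The last sum exceeds $\gamma ky$ with probability at most $2\sum_i\exp(-\gamma^2k^2y\mu\lambda_i/K)$. Once $r$ is small, this is at most $e^{-\gamma^2ky}$ for all $k$.

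So, except with probability $2e^{-\gamma^2ky}\le2e^{-2k/\gamma}$, we have $Z_1\ge\gamma y-\log2=\sqrt{2LG}-\log2\ge L$. The policy has then stopped by the end of phase $k$.

*Cost.* The cost through phase $k$ is at most $kK(1+g_{\max})+k\mu+X_k$. Let $\bar c=K(1+g_{\max})+\mu+EX_1$. By (11), this cost has $L^2$ norm at most $2k\bar c$. The Cauchy–Schwarz inequality bounds the expected total cost by
$$\bar c\Big(1+\sum_{k\ge1}2\sqrt2\,(k+1)e^{-k/\gamma}\Big)\le(1+C\gamma)\bar c.$$
As $r\to0$, $r\bar c\to\gamma G+G/(\pi(1-6\gamma))\le(1+C\gamma)G/\pi$. None of these estimates depends on the hypotheses.

*Admissibility.* After $\bar n$ observations, abandon the phases and always pull a least-sampled arm. For $n\ge\bar n$, every arm has exactly $n$ observations at time $Kn$. By Lemma 8, the policy stops almost surely at every configuration and is admissible.

Let $\tau_0$ be the stopping time without this change. The change adds at most
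$$K(1+g_{\max})\Big(\bar n\,P_0(\tau_0>\bar n)+\sum_{n\ge\bar n}P_0(Z_1<L\text{ on the first }n\text{ observations of every arm})\Big)$$
to the expected cost at $\eta$. This tends to zero as $\bar n\to\infty$, because $E\tau_0<\infty$ and by Lemma 8(b). ∎

## References

[1] G. R. Prabhu, S. Bhashyam, A. Gopalan and R. Sundaresan, "Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality," arXiv:2007.12961, 2020.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[4] L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang, "Nearly optimal sampling algorithms for combinatorial pure exploration," *COLT*, 2017.

[5] M. Simchowitz, K. Jamieson and B. Recht, "The simulator: Understanding adaptive sampling in the moderate-confidence regime," *COLT*, 2017.

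[6] P. M. Aronow, N. Kallus and P. Lopatto, "A positive resolution of the gap-entropy conjecture," arXiv:2609.10529, 2026.

[7] J. Yao, J. Zhao and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification," arXiv:2609.13703, 2026.

[8] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, 2014.

[9] K. Jamieson, D. Haas and B. Recht, "On the detection of mixture distributions with applications to the most biased coin problem," arXiv:1603.08037, 2016.

[10] N. K. Vaidhiyan and R. Sundaresan, "Learning to detect an oddball target," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] L. Wasserman, A. Ramdas and S. Balakrishnan, "Universal inference," *Proc. Natl. Acad. Sci.*, vol. 117, 2020.

[12] A. Tuynman and R. Degenne, "The batch complexity of bandit pure exploration," arXiv:2502.01425, 2025.

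[13] L. Breiman, "First exit times from a square root boundary," *Proc. Fifth Berkeley Symp.*, 1967.

[14] L. A. Shepp, "A first passage problem for the Wiener process," *Ann. Math. Statist.*, vol. 38, 1967.

[15] B. Davis, "On the $L^p$ norms of stochastic integrals and other martingales," *Duke Math. J.*, vol. 43, 1976.

[16] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[17] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer, 2000.
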